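\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
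\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title{Experiment Menus Without a Degradation Chain:\\
Sharp Relative Error in the Joint Sample--Menu Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A menu of $k$ experiments is fixed before the context of an estimation problem
is known. Song (2026) proved that its excess local minimax risk $F_{n,k}(H)$
over an oracle is asymptotic to an inverse-information frontier $A_k$. That
result needs a scalar parameter, a Blackwell chain of experiments, and a
diverging localization radius with $H=o(n^{1/22})$ and $H^{10}A_k\to0$. Under
a condition on a single observation, which holds in all of Song's model
families, we prove the nonasymptotic bound
\[
 |F_{n,k}(H)/A_k-1|\leq C\,(H^{-2}+H/\sqrt n),
\]
with $C$ independent of $k$. The joint law therefore holds for every diverging
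radius $H=o(\sqrt n)$. This range and both error terms are optimal. For a
scalar parameter no Blackwell order is needed: when the experiments are only
Lipschitz in the action and the distortion is quadratic, the second term
becomes $H/\sqrt{nA_k}$, which is again optimal. For vector parameters we prove
the law for adaptive routing among mutually incomparable garblings of the
oracle, and for nonadaptive mixed allocations with no order at all. The proofs
use no Gaussian approximation. They rest on dilating a least-favorable prior in
the finite-sample experiment.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two minimax risks can each be known accurately while the order of their
difference remains unknown. \citet{Song2026} identified this difficulty in a
design problem. At most $k$ experiments are installed, a context is announced,
and $n$ observations are then distributed, possibly adaptively, over the
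installed experiments. An oracle chooses its experiments after the
announcement. Let $F_{n,k}(H)$ be the smallest achievable worst-context excess
of the rescaled minimax risk over that of the oracle, when the parameter ranges
over a ball of radius $H/\sqrt n$. Let $A_k$ be the same quantity with each
risk replaced by its information bound. Approximating the two risks separately
leaves an absolute error $O(H^{-2}+H/\sqrt n)$. Whatever the radius, this is
uninformative once $A_k$ falls below $n^{-1/3}$. We show that the same
expression bounds the \emph{relative} error.

The closest result is Theorem~4.8 of \citet{Song2026}, which gives
$F_{n,k_n}(H_n)/A_{k_n}\to1$ when
\begin{equation}
 H_n\to\infty,\qquad H_n^{11}/\sqrt n\to0,\qquad H_n^{10}A_{k_n}\to0 .
 \label{eq:song}
\end{equation}
It assumes a scalar parameter, a continuous Blackwell chain, and a Gaussian
approximation of Bayes risks and of their derivatives along the chain that is
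uniform over priors. These hypotheses are verified there for Gaussian noise,
binary attenuation, and Poisson and negative-binomial thinning. No rate is
given. At the radius $n^{1/6}$, Theorem~5.5 of that paper obtains the law in a
qubit model for $k_n=o(n^{1/6})$. Larger radii, incomparable experiments and
vector parameters are left open, and we know of no later progress on them.

Other related work concerns the level of a single risk. The correction of order
$H^{-2}$ for a bounded normal mean is due to \citet{Levit1980} and
\citet{Bickel1981}. A correction of relative order $n^{-1/3}$ is found for
randomized experiments by \citet{Sudijono2026}. First-order bounds and limit
experiments for adaptive designs appear in \citet{Armstrong2022} and
\citet{HiranoPorter2023}. No expansion of fixed order resolves a gap that may
vanish arbitrarily fast. Small gaps between experiments are studied by
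\citet{LeCam1974} and \citet{Mammen1986}, who measure the value of additional
observations by deficiency. Deficiency is a worst case over bounded losses, and
does not identify the increment of a given minimax risk.

Our main result is Theorem~\ref{thm:joint}. We introduce a distance $\zeta$
between one-observation experiments, a weighted form of the second-order metric
of \citet{Zolotarev1976}. We assume that the distance from an action to the
oracle is at most a constant times the $\alpha$th power of its information
loss. For a scalar parameter we then prove
\begin{equation}
 \left|\frac{F_{n,k}(H)}{A_k}-1\right|
 \leq C\left(\frac1{H^2}+\frac{H}{\sqrt n}\,A_k^{\alpha-1}\right),
 \label{eq:intro}
\end{equation}
and we show that neither term can be reduced. The four families above have
$\alpha=1$. So does every collection of garblings of a multinomial or logistic
location experiment. In these cases \eqref{eq:song} is replaced by
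$H_n\to\infty$ and $H_n=o(\sqrt n)$, and the radius $n^{1/6}$ gives relative
error $O(n^{-1/3})$ however large the menu. The exponent $\alpha=1/2$ covers
designs such as logistic item banks, in which no two actions are Blackwell
comparable. For a vector parameter and a Blackwell-dominant oracle we obtain
relative error $O\{(H^{-2}+H/\sqrt n)^{1/2}\}$, with no order among the members
of the menu.

Two ideas are taken from \citet{Song2026}. A minimax increment lies between the
Bayes increments under the two endpoint least-favorable priors, and it can be
evaluated once the posterior variance under these priors is known to
concentrate. Song proves concentration in the Gaussian model by scale
equivariance, and transports it by local limit theorems, at the cost of high
powers of $H$. We work in the original experiment. Shrinking a least-favorable
prior toward the center of the ball cannot increase the average risk of its
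Bayes rule. We show that this first-order condition, together with the van
Trees inequality \citep{GillLevit1995}, already forces concentration. We then
exchange observations one at a time, as in Lindeberg's proof of the central
limit theorem. The one-observation formula is a discrete counterpart of the
Gaussian mean-square error derivative of \citet{Guo2011}. Adaptive policies are
handled by a stagewise comparison in the manner of \citet{DeGroot1962}.

Some hypothesis beyond Fisher information is to be expected, because a garbling
can preserve that information without being sufficient
\citep{KaganShepp2005,Pollard2013}. Ours concerns the likelihood of one
observation, whereas Song's concerns $n$-sample Bayes risks. We do not claim
that the latter implies the former, but ours holds in every model family for
which the latter was verified.

Section~\ref{sec:menu} sets up the problem and reduces adaptive policies
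without a Blackwell order. Section~\ref{sec:fixed} bounds the individual risks.
Section~\ref{sec:transfer} proves the transfer theorem, the joint law and its
sharpness. Section~\ref{sec:models} treats examples, and
Section~\ref{sec:discussion} lists what remains open. Two auxiliary lemmas are
proved in the appendices.

\section{The menu experiment and adaptive routing}
\label{sec:menu}

The parameter lies in a closed ball $U\subset\R^d$ centered at $\theta_0$. Each
context $q\in\cQ$ and action $a\in\cA$ determine a one-observation experiment
$\cE_{q,a}$. A menu is a nonempty finite set $V\subset\cA$. At stage $i\leq n$,
a policy draws $a_i\in V$ from a parameter-free kernel given $q$ and the earlier
actions and outcomes. It then observes an outcome of $\cE_{q,a_i}$. An
\emph{allocation} $\xi$ is a finitely supported law on $\cA$. The mixture
$\cE_{q,\xi}=\sum_a\xi_a\cE_{q,a}$ draws $a$ from $\xi$ and reports both $a$ and
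the outcome. A \emph{garbling} of an experiment is its image under a
parameter-free Markov kernel \citep{Blackwell1953}.

Fix $K\geq1$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\succeq$
for the positive semidefinite order, and $J[N]=\tr(NJN^\T)$ for a symmetric
$d\times d$ matrix $J$ and a $p\times d$ matrix $N$. The target
$\psi_q:U\to\R^p$ is twice continuously differentiable, with both derivatives
bounded by $K$. We drop $q$ when it is fixed, and put
\[
 \theta_h=\theta_0+h/\sqrt n,\qquad
 g(h)=\sqrt n\{\psi(\theta_h)-\psi(\theta_0)\},\qquad B=\dot\psi(\theta_0).
\]
The target has \emph{full rank} if $B^\T B\succeq K^{-1}\Id$. For $d=1$ this
only says that its derivative is bounded away from zero. Define
\begin{gather*}
 \cR(V,q)=\inf_{\Pi,T}\sup_{|h|\leq H}\E^{\Pi}_{\theta_h}|T-g(h)|^2,
 \qquad \cR_\star(q)=\inf_V\cR(V,q),\\
 F_{n,k}(H)=\inf_{1\leq|V|\leq k}\ \sup_{q\in\cQ}\{\cR(V,q)-\cR_\star(q)\},
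\end{gather*}
where $\Pi$ is a policy on $V$ and $T$ is an estimator. Write $R(\cE)$ for the
corresponding minimax risk with $n$ independent observations from $\cE$. If
every action is a garbling of one action $a_\star(q)$, then every policy can be
simulated from repetitions of that action. In that case
$\cR_\star(q)=R(\cE_{q,a_\star(q)})$, which is the benchmark of
\citet{Song2026}.

Throughout,
\[
 H\geq1,\qquad \rho=H/\sqrt n\leq c,\qquad \eps=H^{-2}+\rho .
\]
The small constants $c$, the large constants $C$ and the constants in
$O(\cdot)$ depend only on $K$, $d$, $p$ and the radius of $U$. We sometimes
apply a result with $K$ replaced by a larger constant of this kind.

Give $C^2(U)$ the norm $\|z\|=\max_U\max(|z|,|\nabla z|,|\nabla^2z|)$, and set
\[
 \cZ=\{z\in C^2(U):z>0,\ z(\theta_0)=1\},\quad
 \Gamma(z)=\max\{\|z\|,\max_U1/z\},\quad s(z)=\nabla z(\theta_0).
\]
The set $\cZ$ and the function $\Gamma\geq1$ are convex. An experiment
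$(P_\theta)$ is \emph{regular} if $P_\theta\ll P_{\theta_0}$ and its likelihood
process $Z=(\mathrm dP_\theta/\mathrm dP_{\theta_0})_{\theta\in U}$ has a
version in $\cZ$ with
\[
 \E_0\Gamma(Z)^{12}\leq K,
\]
where $\E_0$ is expectation under $\theta_0$. Its Fisher information is
$I=\E_0s(Z)s(Z)^\T$. The experiment, or the matrix $I$, is
\emph{nondegenerate} if $I\succeq K^{-1}\Id$. All the $\cE_{q,a}$ are assumed
regular, and hence so are their mixtures. For regular $\cE$ and $\cE'$, let
\[
 \zeta(\cE,\cE')=\sup_\Psi|\E_0\Psi(Z)-\E_0\Psi(Z')|.
\]
The supremum is over twice continuously differentiable $\Psi:\cZ\to\R$ such
that $|D^2\Psi(z)(e,e)|\leq\Gamma(z)^5\|e\|^2$ whenever $e(\theta_0)=0$.
Clearly $\zeta$ is symmetric and satisfies the triangle inequality.

\begin{lemma}[The distance $\zeta$]
\label{lem:zeta}
Let $\cE,\cE'$ be regular, with informations $I,I'$.
\begin{enumerate}
\item We have $\zeta(\cE,\cE')\leq C$ and $|I-I'|\leq C\zeta(\cE,\cE')$. For
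mixtures, $\zeta(\sum\xi_a\cE_a,\cE)\leq\sum\xi_a\zeta(\cE_a,\cE)$.
\item For any coupling of the two laws at $\theta_0$,
$\zeta(\cE,\cE')\leq C(\E_0\|Z-Z'\|^2)^{1/2}$.
\item Every garbling $\cE'$ of $\cE$ is regular and has $I'\preceq I$. If
$Z_1,Z_2$ are conditionally independent copies of $Z$ given the garbled
outcome, under $\theta_0$, then
\[
 \tr(I-I')=\tfrac12\E_0|s(Z_1)-s(Z_2)|^2,\qquad
 \zeta(\cE,\cE')\leq\tfrac52\E_0\{\Gamma(Z_1)^5\|Z_1-Z_2\|^2\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Least-favorable priors]
\label{lem:lfp}
For $n$ independent observations from regular experiments, some prior $\pi$ on
$\{|h|\leq H\}$ maximizes the Bayes risk. Its Bayes risk equals the minimax
risk. The risk function of its Bayes rule attains its maximum over the ball at
$\pi$-almost every $h$.
\end{lemma}

The second lemma is classical. Both are proved in the appendices.

For a law $\nu$ on $\{|h|\leq H\}$, put
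\[
 W_\nu=\Var_\nu(h),\qquad w_\nu=\tr W_\nu,\qquad
 \Sigma_\nu=\Cov_\nu\{g(h),h\}.
\]
With $h,h'$ independent draws from $\nu$, we have
$\Cov_\nu(f_1,f_2)=\frac12\E\{f_1(h)-f_1(h')\}\{f_2(h)-f_2(h')\}^\T$. Hence
\begin{equation}
 |\Cov_\nu(f_1,f_2)|\leq\Lip(f_1)\Lip(f_2)\,w_\nu .
 \label{eq:cov}
\end{equation}
We use this with $\Lip(g)\leq K$ and $\Lip(g-Bh)\leq K\rho$. In particular,
$|\Sigma_\nu|\leq Kw_\nu$ and $|\Sigma_\nu-BW_\nu|\leq K\rho w_\nu$.

Let $G_\cE(\nu)$ be the amount by which one observation from $\cE$ lowers the
Bayes risk under the prior $\nu$. Define linear maps on $C^2(U)$ by
\[
 \ell(z)=\int z(\theta_h)\,\nu(\mathrm dh),\qquad
 u(z)=\Cov_\nu\{g(h),\sqrt n\,z(\theta_h)\}.
\]
The observation has predictive density $\ell(Z)$ with respect to
$P_{\theta_0}$, and it moves the mean of $g$ by $n^{-1/2}u(Z)/\ell(Z)$. Thus
\begin{equation}
 nG_\cE(\nu)=\E_0\{|u(Z)|^2/\ell(Z)\}.
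 \label{eq:gain}
\end{equation}
The function $h\mapsto\sqrt n\,z(\theta_h)$ is $\|z\|$-Lipschitz, and it becomes
$\rho\|z\|$-Lipschitz after $h^\T s(z)$ is subtracted. Therefore
\begin{equation}
 |u(z)|\leq Kw_\nu\|z\|,\quad
 |u(z)-\Sigma_\nu s(z)|\leq K\rho w_\nu\|z\|,\quad
 |\ell(z)-z(\theta_0)|\leq\rho\|z\| .
 \label{eq:linear}
\end{equation}
For $z\in\cZ$ we also have $1/\ell(z)\leq\Gamma(z)$ and
$|1/\ell(z)-1|\leq\rho\Gamma(z)^2$.

\begin{lemma}[Exchange of one observation]
\label{lem:one}
For regular $\cE,\cE'$ and every $\nu$,
\[
 \bigl|n\{G_\cE(\nu)-G_{\cE'}(\nu)\}-(I-I')[\Sigma_\nu]\bigr|
 \leq C\rho\,w_\nu^2\,\zeta(\cE,\cE').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gain}, the left side is $|\E_0\Psi(Z)-\E_0\Psi(Z')|$ for
$\Psi(z)=|u(z)|^2/\ell(z)-|\Sigma_\nu s(z)|^2$. Differentiation gives
\[
 \tfrac12D^2\Psi(z)(e,e)=\frac{|v|^2}{\ell(z)}-|\Sigma_\nu s(e)|^2,
 \qquad v=u(e)-\frac{u(z)\ell(e)}{\ell(z)}.
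\]
If $e(\theta_0)=0$, then $|\ell(e)|\leq\rho\|e\|$, so \eqref{eq:linear} gives
$|v-\Sigma_\nu s(e)|\leq2K\rho w_\nu\Gamma(z)^2\|e\|$. Also
$|\Sigma_\nu s(e)|\leq Kw_\nu\|e\|$. With the bounds on $1/\ell(z)$, this
yields $|D^2\Psi(z)(e,e)|\leq C\rho w_\nu^2\Gamma(z)^5\|e\|^2$. The claim
follows from the definition of $\zeta$.
\end{proof}

The error is proportional to the distance between the experiments. It involves
$\nu$ only through $w_\nu^2$, which for $d=1$ is also the scale of the main
term. This gives an exact comparison with adaptive policies.

Fix a prior, a policy, and a regular experiment $\cE$. Let $r_i$ be the Bayes
risk when the policy is followed for $i$ stages and the remaining $n-i$
observations come from $\cE$. Let $\cG_i$ be generated by the first $i-1$ stages
of the policy, the action $a_i$, and the last $n-i$ observations from $\cE$. Let
$\nu_i$ be the posterior given $\cG_i$. Since $a_i$ is drawn from a
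parameter-free kernel, including it does not change any posterior. The records
defining $r_{i-1}$ and $r_i$ add to $\cG_i$ one conditionally independent
observation, from $\cE$ and from $\cE_{a_i}$ respectively. Hence
\begin{equation}
 r_i-r_{i-1}=\E\{G_\cE(\nu_i)-G_{\cE_{a_i}}(\nu_i)\}.
 \label{eq:hybrid}
\end{equation}

\begin{theorem}[Adaptive collapse without a Blackwell order]
\label{thm:collapse}
Let $d=1$ and let the target have full rank. There is a constant $C_0$ with the
following property. If a regular experiment $\cE$ with information $I$ satisfies
$I-I_a\geq C_0\rho\,\zeta(\cE,\cE_a)$ for every $a\in V$, then
$\cR(V,q)\geq R(\cE)$.
\end{theorem}

\begin{proof}
For every $\nu$ we have $|\Sigma_\nu|\geq(|B|-K\rho)w_\nu\geq cw_\nu$. If $C_0$
is large enough, Lemma~\ref{lem:one} gives $G_\cE(\nu)\geq G_{\cE_a}(\nu)$ for
all $\nu$ and all $a\in V$. Take a least-favorable prior for $n$ observations
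from $\cE$. By \eqref{eq:hybrid}, every policy has $r_n\geq r_0=R(\cE)$.
\end{proof}

\section{Fixed-menu local risk}
\label{sec:fixed}

For $J\succeq0$, the information bound is
\begin{equation}
 \Phi(J)=\sup_N\{2\tr(NB^\T)-J[N]\}\in[0,\infty].
 \label{eq:Phi}
\end{equation}
It is convex and lower semicontinuous. For invertible $J$ it equals
$\tr(BJ^{-1}B^\T)$, and the supremum is attained at $N=BJ^{-1}$. Let
$I_{q,\xi}=\sum_a\xi_aI_{q,a}$, and let $\Phi_\star(q)$ be the infimum of
$\Phi(I_{q,\xi})$ over all allocations. The distortion and the frontier are
\[
 D(V,q)=\min_{\xi\text{ on }V}\Phi(I_{q,\xi})-\Phi_\star(q),\qquad
 A_k=\inf_{1\leq|V|\leq k}\ \sup_{q\in\cQ}D(V,q).
\]
For $d=1$ the minimum is attained at a single action, and $A_k$ is the frontier
of \citet{Song2026}.

\begin{lemma}[Posterior moments]
\label{lem:moments}
Let a policy collect $n$ or $n-1$ observations from finitely many regular
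nondegenerate experiments. Under any prior on $\{|h|\leq H\}$, the posterior
$\nu$ satisfies $\E w_\nu^2\leq C$. If there are $n$ observations from
nonrandom experiments with average information $J$, then also
$\E W_\nu\preceq J^{-1}+C\rho\,\Id$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the likelihood process observed at stage $j$. Let $I_j$ and
$\mu_j(h)=\E_0\{s(Z)Z(\theta_h)\}$ be computed in the experiment used at that
stage. Put
\[
 S(h)=n^{-1/2}\sum_j\{s(Z_j)-\mu_j(h)\},\qquad
 J=n^{-1}\sum_jI_j\succeq(2K)^{-1}\Id .
\]
Under $\theta_h$ the summands are martingale differences. Their conditional
fourth moments are at most $C$, and their conditional covariances are at most
$I_j+C\rho\,\Id$. The inequality $\E|\sum d_j|^4\leq C\E(\sum|d_j|^2)^2$ for
martingale differences \citep{Burkholder1973} gives
$\E_{\theta_h}|S(h)|^4\leq C$.

The derivative of $S$ is $-J+O(\rho)$, uniformly in $h$ and in the data. Hence
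\begin{equation}
 h-h'=J^{-1}\{S(h')-S(h)\}+O(\rho|h-h'|).
 \label{eq:invert}
\end{equation}
Let $h$ be the true parameter, and let $h'$ be a conditionally independent draw
from $\nu$. Each has the same joint law with the data. Since $\rho\leq c$,
\eqref{eq:invert} gives $\E|h-h'|^4\leq C\E|S(h)|^4\leq C$, and
$\E w_\nu^2\leq\frac14\E|h-h'|^4$. If $J$ is nonrandom, \eqref{eq:invert} also
gives
\[
 \E W_\nu=\tfrac12\E(h-h')(h-h')^\T
 =J^{-1}\,\E\Var_\nu\{S(h)\}\,J^{-1}+O(\rho).
\]
Finally, $\E\Var_\nu\{S(h)\}\preceq\E S(h)S(h)^\T\preceq J+C\rho\,\Id$.
\end{proof}

\begin{proposition}[Risk levels]
\label{prop:levels}
\leavevmode
\begin{enumerate}
\item For $n$ independent observations from regular nondegenerate experiments
with average information $J$, the minimax risk is $\Phi(J)+O(\eps)$.
\item Let $J_0\succ0$ and $\phi>\Phi(J_0)$, and suppose $\Phi(I_\xi)\geq\phi$
for all $\xi$ on $V$. Suppose also that every matrix $J=(1-t)J_0+tI_\xi$ with
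$t\in[0,1]$, $\xi$ on $V$ and $\Phi(J)=\phi$ is nondegenerate. Then
$\cR(V,q)\geq\phi-C\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bounds follow the van Trees argument. Use the prior density
$H^{-d}\varphi(h/H)^2$, where $\varphi$ is a fixed smooth function supported in
the unit ball with $\int\varphi^2=1$. Fix a policy and an estimator $T$, which
we may take to be bounded. Let $\xi$ be the expected empirical law of the
actions. The record has likelihood ratio $\prod_jZ_j(\theta_h)$. Let $\Upsilon$
be the gradient in $h$ of the log joint density of $h$ and the record.
Integration by parts gives
\[
 \E\{T-g(h)\}\Upsilon^\T=\E\dot g(h)=B+O(\rho).
\]
The stagewise scores are martingale differences, and the information of $\cE_a$
at $\theta_h$ is $\E_0\{(\nabla Z\nabla Z^\T/Z)(\theta_h)\}=I_a+O(\rho)$. The
prior contributes $O(H^{-2})$. Thus $\E\Upsilon\Upsilon^\T=I_\xi+O(\eps)$.
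Expanding $\E|T-g(h)-N\Upsilon|^2\geq0$ gives, for every $N$,
\begin{equation}
 \E|T-g(h)|^2\geq2\tr(NB^\T)-I_\xi[N]-C\eps(1+|N|^2).
 \label{eq:vt}
\end{equation}

In part 1, $I_\xi=J$, and $N=BJ^{-1}$ gives the lower bound. By \eqref{eq:cov}
and Lemma~\ref{lem:moments}, the Bayes risk of any prior is
\begin{equation}
 r=\E\tr(\Sigma_\nu B^\T)+O(\rho)=\E W_\nu[B]+O(\rho)\leq\Phi(J)+C\rho .
 \label{eq:bayes}
\end{equation}
Lemma~\ref{lem:lfp} then gives the upper bound.

In part 2, the map $t\mapsto\Phi\{(1-t)J_0+tI_\xi\}$ is convex, lower
semicontinuous and finite on $[0,1)$. It is therefore continuous from $[0,1]$ to
$[0,\infty]$, and equals $\phi$ at some $t>0$. Take $N=BJ^{-1}$ for the
corresponding $J$, so that $|N|\leq C$. The affine function
$J'\mapsto2\tr(NB^\T)-J'[N]$ is less than $\phi$ at $J_0$ and equals $\phi$ at
$J$. It is thus at least $\phi$ at $I_\xi$, and \eqref{eq:vt} applies.
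\end{proof}

\section{Differential minimax transfer by dilation}
\label{sec:transfer}

Lemma~\ref{lem:one} expresses a risk increment through the posterior covariance.
We next determine this covariance under a least-favorable prior.

\begin{proposition}[Least-favorable posterior covariance]
\label{prop:dilation}
Consider $n$ independent observations from regular nondegenerate experiments
with informations $I_1,\ldots,I_n$ and average $J$. Put $M=BJ^{-1}$, and let
$\pi$ be least favorable. Let $\Sigma$ and $\Sigma_j$ be the values of
$\Sigma_\nu$ at the posterior given all observations and given all but the
$j$th. Then
\[
 \E|\Sigma-\Sigma_j|^2\leq C\rho^2,\qquad \E|\Sigma-M|^2\leq C\eps .
\]
If the target has full rank, then also $|\E\Sigma-M|\leq C\eps$.
\end{proposition}

\begin{proof}
\emph{Step 1: deleting one observation.}
Fix $j$. Let $\nu$ be the posterior without observation $j$, with associated
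$u$, $\ell$ and $w_j=w_\nu$, and write $\Gamma_j=\Gamma(Z_j)$. The full
posterior has density $Z_j(\theta_h)/\ell(Z_j)$ with respect to $\nu$. This
density is at most $\Gamma_j^2$ and is within $2\rho\Gamma_j^2$ of one. The
two-draw formula for a covariance gives
$|\Sigma-\Sigma_j|\leq4K\rho\Gamma_j^4w_j$. Given the other observations,
observation $j$ has density $\ell(Z_j)\leq\Gamma_j$. By
Lemma~\ref{lem:moments},
\[
 \E|\Sigma-\Sigma_j|^2\leq C\rho^2\,\E w_j^2\,\E_0\Gamma_j^9\leq C\rho^2 .
\]

\emph{Step 2: dilation.}
Let $m$ be the Bayes rule, let $r$ be its Bayes risk, and put
\[
 \Lambda(h)=\E_0\Bigl\{|m-g(h)|^2\prod_jZ_j(\theta_h)\Bigr\}.
\]
This risk function may be differentiated under the expectation, because $m$ is
bounded and $\prod_j\Gamma_j$ is integrable. By Lemma~\ref{lem:lfp}, for
$\pi$-almost every $h$ we have $\Lambda(th)\leq\Lambda(h)$ for all $t\in[0,1]$.
Hence $h^\T\nabla\Lambda(h)\geq0$, including at boundary points. Integrating
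over $\pi$ gives
\begin{equation}
 0\leq2\,\E\bigl[\{g(h)-m\}^\T\dot g(h)h\bigr]+\sum_j\E Q_j ,
 \label{eq:dilation}
\end{equation}
where $\E Q_j$ comes from differentiating the factor $Z_j(\theta_h)$.
Explicitly, with $\nu$ as in Step 1, $y=u(Z_j)/\ell(Z_j)$ and
$f(h)=h^\T\nabla Z_j(\theta_h)$,
\[
 Q_j=n^{-1/2}\,\E_0\int\bigl|\nu(g)+n^{-1/2}y-g(h)\bigr|^2f(h)\,\nu(\mathrm dh).
\]
Here $\nu(g)=\int g\dd\nu$, and $\E_0$ integrates over $Z_j$ only.

The map $h\mapsto\dot g(h)h-g(h)$ is $K\rho$-Lipschitz. By \eqref{eq:cov} and
Lemma~\ref{lem:moments}, the first term of \eqref{eq:dilation} is
$2r+O(\rho)$.

Expand the square in $Q_j$. The term free of $y$ vanishes, because
$\E_0\nabla Z_j(\theta)=0$ for every $\theta$. What remains is
\[
 nQ_j=-2\,\E_0\{y^\T\Cov_\nu(g,f)\}+n^{-1/2}\,\E_0\{|y|^2\nu(f)\}.
\]
We have $|f|\leq H\Gamma_j$, and $f(h)-h^\T s(Z_j)$ is
$2\rho\Gamma_j$-Lipschitz. So \eqref{eq:cov} and \eqref{eq:linear} give
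\begin{gather*}
 |y|\leq Kw_j\Gamma_j^2,\qquad
 |y-\Sigma_js(Z_j)|\leq2K\rho w_j\Gamma_j^3,\\
 |\Cov_\nu(g,f)-\Sigma_js(Z_j)|\leq2K\rho w_j\Gamma_j .
\end{gather*}
It follows that $nQ_j=-2I_j[\Sigma_j]+O(\rho w_j^2)$. Step 1 and the
Cauchy--Schwarz inequality give $\E I_j[\Sigma_j]=\E I_j[\Sigma]+O(\rho)$. Thus
\eqref{eq:dilation} becomes
\begin{equation}
 \E J[\Sigma]\leq r+C\rho .
 \label{eq:second}
\end{equation}

\emph{Step 3: concentration.}
Since $r$ is the minimax risk, \eqref{eq:second}, \eqref{eq:bayes} and
Proposition~\ref{prop:levels} give
\[
 \E J[\Sigma-M]=\E J[\Sigma]-2\E\tr(\Sigma B^\T)+\Phi(J)
 \leq\Phi(J)-r+C\rho\leq C\eps .
\]
The second claim follows because $J$ is nondegenerate.

Let $W$ be the full posterior variance of $h$. By Lemma~\ref{lem:moments},
$\Omega=J^{-1}+C\rho\,\Id-\E W$ is positive semidefinite. By \eqref{eq:bayes},
$\Omega[B]=\Phi(J)-r+O(\rho)=O(\eps)$. Under full rank,
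$\tr\Omega\leq K\Omega[B]$, so $\E W=J^{-1}+O(\eps)$. Hence
$\E\Sigma=B\,\E W+O(\rho)=M+O(\eps)$.
\end{proof}

\begin{theorem}[Minimax transfer for arbitrary pairs]
\label{thm:transfer}
Let $\cE$ and $\cE'$ be regular and nondegenerate. Then
\[
 \bigl|R(\cE')-R(\cE)-\{\Phi(I')-\Phi(I)\}\bigr|
 \leq C\{\bar\eps\,|I-I'|+\rho\,\zeta(\cE,\cE')\},
\]
where $\bar\eps=\eps$ if the target has full rank and $\bar\eps=\eps^{1/2}$
otherwise.
\end{theorem}

\begin{proof}
Put $\Delta=I-I'$. Take the first $i$ observations from $\cE'$ and the others
from $\cE$. Denote the Bayes risk of this experiment by $r_i(\cdot)$, its
minimax risk by $R_i$, and a least-favorable prior by $\pi_i$. Its average
information is $J_i=I-i\Delta/n$, and we put $M_i=BJ_i^{-1}$. By
Lemma~\ref{lem:lfp},
\begin{equation}
 r_i(\pi_{i-1})-r_{i-1}(\pi_{i-1})\leq R_i-R_{i-1}
 \leq r_i(\pi_i)-r_{i-1}(\pi_i).
 \label{eq:sandwich}
\end{equation}
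Let $\pi$ be either of these two priors. Let $\Sigma_i$ be computed from the
$n-1$ observations that the two experiments share. By \eqref{eq:hybrid} and
Lemmas~\ref{lem:one} and~\ref{lem:moments},
\[
 n\{r_i(\pi)-r_{i-1}(\pi)\}=\E\Delta[\Sigma_i]+O\{\rho\,\zeta(\cE,\cE')\}.
\]
Apply Proposition~\ref{prop:dilation} to the experiment for which $\pi$ is least
favorable. Since $|M_i-M_{i-1}|\leq C/n\leq C\rho$, it gives
$\E|\Sigma_i-M_i|^2\leq C\eps$ and $|\E\Sigma_i-M_i|\leq C\bar\eps$. Therefore
\begin{align*}
 \E\Delta[\Sigma_i]
 &=\Delta[M_i]+2\tr\{(\E\Sigma_i-M_i)\Delta M_i^\T\}+\E\Delta[\Sigma_i-M_i]\\
 &=\Delta[M_i]+O(\bar\eps|\Delta|).
\end{align*}
On the other hand,
\[
 n\{\Phi(J_i)-\Phi(J_{i-1})\}=\tr(M_i\Delta M_{i-1}^\T)
 =\Delta[M_i]+O(|\Delta|/n).
\]
Insert these estimates on both sides of \eqref{eq:sandwich} and sum over $i$.
\end{proof}

The two experiments need not be ordered or share a sample space, and their
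distance may be arbitrarily small compared with any function of $n$. To apply
the theorem to menus, we relate that distance to the loss of information.

\begin{assumption}[Calibration of order $\alpha$]
\label{ass:cal}
Let $0<\alpha\leq1$. Each context has an action $a_\star(q)$ whose experiment
$\cE_\star$ has nondegenerate information $I_\star$. With $M=BI_\star^{-1}$,
$\Delta_a=I_\star-I_a$ and $L_a=\Delta_a[M]$, every action satisfies
\[
 L_a\geq0,\qquad \zeta(\cE_a,\cE_\star)\leq KL_a^\alpha .
\]
\end{assumption}

The condition $L_a\geq0$ is the usual optimality condition of design theory
\citep{Kiefer1974}. Indeed, taking $N=M$ in \eqref{eq:Phi} gives
\begin{equation}
 \Phi(I_\xi)\geq\Phi(I_\star)+\sum_a\xi_aL_a ,
 \label{eq:tangent}
\end{equation}
so that $\Phi_\star=\Phi(I_\star)$. For $d=1$ and a full-rank target, it says
only that $a_\star(q)$ maximizes Fisher information at $\theta_0$.

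\begin{theorem}[Joint sample--menu law with relative error]
\label{thm:joint}
Suppose Assumption~\ref{ass:cal} holds. There are constants $c,C>0$ such that
the following hold for all $n$, $k$ and $H\geq1$ with $0<A_k\leq c$ and
$HA_k^{\alpha-1}/\sqrt n\leq c$.
\begin{enumerate}
\item If $d=1$ and the targets have full rank, then
\[
 \left|\frac{F_{n,k}(H)}{A_k}-1\right|
 \leq C\left(\frac1{H^2}+\frac H{\sqrt n}\,A_k^{\alpha-1}\right).
\]
\item Let $d$ and the ranks of the targets be arbitrary. If $\alpha=1$ and every
$\cE_{q,a}$ is a garbling of $\cE_{q,a_\star(q)}$, then
\[
 \left|\frac{F_{n,k}(H)}{A_k}-1\right|
 \leq C\left(\frac1{H^2}+\frac H{\sqrt n}\right)^{1/2}.
\]
\end{enumerate}
In particular, for $\alpha=1$, either case gives
$F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\}$ for every sequence $k_n$ with
$0<A_{k_n}\leq c$ and every $H_n\to\infty$ with $H_n=o(\sqrt n)$.
\end{theorem}

\begin{proof}
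Write $A=A_k$ and $\gamma=\rho A^{\alpha-1}$, so that $\rho\leq\gamma\leq c$.
Fix $A/2\leq A'<A<A''\leq2A$. Some menu of size at most $k$ has $D(V,q)\leq A''$
at every context. Every such menu has $D(V,q)\geq A'$ at some context. We bound
$\cR(V,q)-\cR_\star(q)$ from above in the first situation and from below in the
second. The theorem follows on letting $A'$ and $A''$ tend to $A$.

\medskip\noindent\emph{Part 1.}
Put $t_a=\Delta_a/I_\star\in[0,1]$. Then $t_a\asymp L_a$, $\Phi_\star\asymp1$,
and $D(V,q)=\min_{a\in V}\Phi_\star t_a/(1-t_a)$.

For $|t|\leq1/2$, define an auxiliary experiment $\cE^t$. With probability
$1-|t|$ it gives one observation from $\cE_\star$. Otherwise it gives no
observation if $t>0$, and two independent observations if $t<0$. It is regular
and nondegenerate for a larger $K$, and has information $(1-t)I_\star$. By
Lemma~\ref{lem:zeta}, $\zeta(\cE^t,\cE_\star)\leq C|t|$.
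Theorem~\ref{thm:transfer} gives
\begin{equation}
 R(\cE^t)-R(\cE_\star)=\Phi_\star\,t/(1-t)+O(\eps|t|).
 \label{eq:Et}
\end{equation}
Also $\zeta(\cE^t,\cE_a)\leq C(|t|+t_a^\alpha)$. By Theorem~\ref{thm:collapse},
there is a constant $C_1$ such that $\cR(V,q)\geq R(\cE^t)$ whenever
\begin{equation}
 t_a-t\geq C_1\rho(|t|+t_a^\alpha)\qquad\text{for all }a\in V.
 \label{eq:criterion}
\end{equation}

We first locate the benchmark. Take $c$ so small that $C_1\gamma\leq1/2$, and let
$t=-2C_1\gamma A=-2C_1\rho A^\alpha$. Then $C_1\rho|t|\leq|t|/2$. Moreover,
$C_1\rho t_a^\alpha$ is at most $|t|/2$ if $t_a\leq A$, and at most $t_a$ if
$t_a>A$. So \eqref{eq:criterion} holds for every menu, of any size, and
\eqref{eq:Et} yields
\begin{equation}
 0\leq R(\cE_\star)-\cR_\star(q)\leq C\gamma A .
 \label{eq:benchmark}
\end{equation}

Suppose $D(V,q)\leq A''$. The most informative $a\in V$ has $t_a\leq CA$, so it
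is nondegenerate for a larger $K$. Theorem~\ref{thm:transfer} gives
\[
 \cR(V,q)\leq R(\cE_a)\leq R(\cE_\star)+A''+C(\eps A+\rho A^\alpha).
\]

Suppose $D(V,q)\geq A'$. Define $\tau\asymp A$ by $\Phi_\star\tau/(1-\tau)=A'$.
Every $a\in V$ has $t_a\geq\tau$. Hence
$C_1\rho t_a^\alpha\leq C_2\gamma t_a$ for a constant $C_2\geq C_1$, and
\eqref{eq:criterion} holds with $t=\tau(1-2C_2\gamma)\in[0,1/2]$. By
\eqref{eq:Et},
\[
 \cR(V,q)\geq R(\cE_\star)+A'-C(\gamma+\eps)A .
\]
The last two displays and \eqref{eq:benchmark} prove part 1.

\medskip\noindent\emph{Part 2, upper bound.}
Now $\cR_\star(q)=R(\cE_\star)$. By Lemma~\ref{lem:zeta}, $\Delta_a\succeq0$,
and together with \eqref{eq:tangent} that lemma gives, for every allocation,
\begin{equation}
 |I_\star-I_\xi|+\zeta(\cE_\xi,\cE_\star)\leq C\sum_a\xi_aL_a
 \leq C\{\Phi(I_\xi)-\Phi_\star\}.
 \label{eq:growth}
\end{equation}
If $D(V,q)\leq A''$, draw the actions independently from an allocation $\xi$
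that attains $D(V,q)$. By \eqref{eq:growth}, $I_\xi\succeq(2K)^{-1}\Id$.
Theorem~\ref{thm:transfer} gives
$\cR(V,q)\leq R(\cE_\star)+A''+C\eps^{1/2}A$.

\medskip\noindent\emph{Part 2, lower bound when $A\geq\eps^{1/2}$.}
Let $D(V,q)\geq A'$. Apply Proposition~\ref{prop:levels}(2) with $J_0=I_\star$
and $\phi=\Phi_\star+A'$. The matrices in its hypothesis are informations of
allocations, so they are nondegenerate by \eqref{eq:growth}. Part 1 of the same
proposition bounds $R(\cE_\star)$. We obtain
\[
 \cR(V,q)-R(\cE_\star)\geq A'-C\eps\geq A'-C\eps^{1/2}A .
\]

\medskip\noindent\emph{Part 2, lower bound when $A<\eps^{1/2}$.}
Let $D(V,q)\geq A'$ and $a\in V$. If $L_a\leq A'$, then $|\Delta_a|\leq CA$, and
Taylor expansion gives $A'\leq\Phi(I_a)-\Phi_\star\leq L_a+CA^2$. So in every
case
\[
 L_a\geq\lambda:=A'-CA^2>0 .
\]

We improve the actions until they all have the same loss $\lambda$. Let
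$X_1,\ldots,X_n$ be independent observations from $\cE_\star$. When $a$ is
chosen at stage $i$, produce its outcome by garbling $X_i$. With probability
$1-\lambda/L_a$, independently, reveal $X_i$ as well. A policy may ignore the
extra data, so it suffices to bound the risk for these improved actions
$\widetilde\cE_a$. The likelihood process of $\widetilde\cE_a$ has the same law
as that of $(\lambda/L_a)\cE_a+(1-\lambda/L_a)\cE_\star$. Its information loss
$\widetilde\Delta_a\succeq0$ therefore satisfies
\[
 \widetilde\Delta_a[M]=\lambda,\qquad
 |\widetilde\Delta_a|+\zeta(\widetilde\cE_a,\cE_\star)\leq C\lambda .
\]
In particular, the improved actions are nondegenerate for a larger $K$.

Take a least-favorable prior for $X_1,\ldots,X_n$ and any policy. Use
\eqref{eq:hybrid} with $\cE=\cE_\star$, taking $X_{i+1},\ldots,X_n$ as the last
observations in $\cG_i$. Lemmas~\ref{lem:one} and~\ref{lem:moments} give
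\begin{equation}
 n(r_i-r_{i-1})=\E\widetilde\Delta_{a_i}[\Sigma_{\nu_i}]+O(\rho\lambda).
 \label{eq:step}
\end{equation}
The right side is $O(\lambda)$, so $r_{i-1}-r_0\leq C\lambda$. By
\eqref{eq:gain} and \eqref{eq:linear}, $\E G_{\cE_\star}(\nu_i)\leq C/n$.

Let $\cF\supset\cG_i$ be generated by $X_1,\ldots,X_n$ and the whole record. The
posterior given $\cF$ is the posterior given $X_1,\ldots,X_n$. Hence
\[
 \E|\E(g\mid\cF)-\E(g\mid\cG_i)|^2
 =r_{i-1}+\E G_{\cE_\star}(\nu_i)-r_0\leq C(\lambda+1/n).
\]
This bound did not use least favorability, so it also holds with the target $h$
in place of $g$. Let $\Sigma$ be the posterior covariance of $g$ and $h$ given
$\cF$. The law of total covariance reads
\[
 \Sigma_{\nu_i}=\E(\Sigma\mid\cG_i)
 +\Cov\{\E(g\mid\cF),\E(h\mid\cF)\mid\cG_i\}.
\]
Proposition~\ref{prop:dilation} and the Cauchy--Schwarz inequality now give
\[
 \E|\Sigma_{\nu_i}-M|\leq C(\eps^{1/2}+\lambda+1/n)\leq C\eps^{1/2}.
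\]
The quadratic form $\widetilde\Delta_a[\,\cdot\,]$ is convex, so
$\widetilde\Delta_a[N]\geq\lambda-C\lambda|N-M|$ for all $a\in V$ and all $N$.
Summing \eqref{eq:step} over $i$ gives
\[
 r_n-R(\cE_\star)\geq\lambda(1-C\eps^{1/2})\geq A'-C\eps^{1/2}A .
\]
Since the policy was arbitrary, the proof is complete.
\end{proof}

When the oracle must itself mix complementary experiments, the transfer theorem
still applies to nonadaptive designs. Let $F^\circ_{n,k}(H)$ be defined like
$F_{n,k}(H)$, with both the menu and the oracle restricted to drawing actions
independently from an allocation.

\begin{corollary}[Menus of allocations]
\label{cor:alloc}
Let $d$ be arbitrary, let the targets have full rank, and let $0<\alpha\leq1$.
Suppose each context has a nondegenerate allocation $\xi_\star$ that attains
$\Phi_\star$ and satisfies
$\zeta(\cE_\xi,\cE_{\xi_\star})\leq K\{\Phi(I_\xi)-\Phi_\star\}^\alpha$ for all
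$\xi$. If $0<A_k\leq c$ and $\eps A_k^{\alpha-1}\leq c$, then
\[
 |F^\circ_{n,k}(H)/A_k-1|\leq C\eps A_k^{\alpha-1}.
\]
\end{corollary}

\begin{proof}
Put $\delta=\min\{1,\Phi(I_\xi)-\Phi_\star\}$ and
$x=R(\cE_\xi)-R(\cE_{\xi_\star})$. For a unit vector $v$, taking $N$
proportional to $Bvv^\T$ in \eqref{eq:Phi} gives $\Phi(J)\geq|Bv|^2/v^\T Jv$.
So every $J$ with $\Phi(J)\leq\Phi_\star+1$ is nondegenerate for a larger $K$.

If $\delta<1$, Theorem~\ref{thm:transfer} gives
$|x-\delta|\leq C\eps\delta^\alpha$. If $\delta=1$,
Proposition~\ref{prop:levels}, applied to the one-element menu $\{\cE_\xi\}$,
gives $x\geq1-C\eps$. Use $A,A',A''$ as before, and let
$\gamma=\eps A^{\alpha-1}$. Treating $\delta\leq A$ and $\delta>A$ separately
shows that $x\geq-C\gamma A$ for every $\xi$. So the benchmark is within
$C\gamma A$ of $R(\cE_{\xi_\star})$. Finally, $x\leq A''+C\gamma A$ if
$\delta\leq A''$, and $x\geq A'(1-C\gamma)$ if $\delta\geq A'$.
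\end{proof}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $\cQ=\cA=[0,1/2]$, $x=(q-a)^2$ and $\psi(\theta)=\theta$, and let $U$ be a
small interval. Each family below satisfies the hypotheses of
Theorem~\ref{thm:joint}(1).
\begin{enumerate}
\item For $N(\theta,1+x)$ we have $\alpha=1$ and
$F_{n,k}(H)\leq A_k\{1-(1+H^2)^{-1}\}$.
\item For $\operatorname{Poisson}\{\theta/(1+x)\}$ with $\theta_0=1$ we have
$\alpha=1$, and $F_{n,k}(H)\geq A_k(1+\rho)-Cn^{-1/3}$ when $H\geq n^{1/6}$.
\item For any $\alpha\in(0,1]$, the family
$N\{(1-x)\theta-x^\alpha\theta^2/2,\,1\}$ with $\theta_0=0$ is calibrated of
order $\alpha$, and $F_{n,k}(H)\geq A_k+c\rho A_k^\alpha-CH^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Calibration of the first two families is part of Theorem~\ref{thm:models} below.
In the third, $L_a=1-(1-x)^2\geq x$. At $\theta_0$ all actions produce a
standard normal variable $X$, and $\|Z_a-Z_\star\|\leq Cx^\alpha e^{C|X|}$. So
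Lemma~\ref{lem:zeta}(2) gives $\zeta(\cE_a,\cE_\star)\leq Cx^\alpha$.

Put $x_k=(4k)^{-2}$. The equally spaced menu has an action with $x\leq x_k$ at
every context. Every menu of size at most $k$ has a context at which all its
actions have $x\geq x_k$. Thus $A_k=x_k$ in the first two families, and
$A_k=(1-x_k)^{-2}-1\asymp x_k$ in the third.

For the first family, let $R_H(v)$ be the minimax risk for the mean of $N(h,v)$
on $[-H,H]$. For $v\geq1$, scaling gives $R_H(v)=vR_{H/\sqrt v}(1)\leq vR_H(1)$.
Hence $F_{n,k}(H)\leq x_kR_H(1)$. The best linear estimator shows that
$R_H(1)\leq H^2/(1+H^2)$.

For the other two, repeat the van Trees argument of
Proposition~\ref{prop:levels} with the prior placed on $[H-H',H]$. It gives
$\cR(V,q)\geq(\bar I+C/H'^2)^{-1}$, where $\bar I$ bounds the Fisher information
of the actions in $V$ on that interval. Use a context with $x\geq x_k$
throughout $V$.

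In the Poisson family take $H'=n^{1/6}$ and
$1/\bar I=(1+x_k)(1+\rho-n^{-1/3})$. The sample mean shows that
$\cR_\star(q)\leq1+\rho$, and the claim follows. In the third family take
$H'=H/2$ and $\bar I=(1-x_k-x_k^\alpha\rho/2)^2$. Then
$1/\bar I\geq1+A_k+\rho x_k^\alpha$, while $\cR_\star(q)\leq1$.
\end{proof}

The first family attains the term $H^{-2}$ in \eqref{eq:intro}. Letting
$n\to\infty$ with $k$ and $\rho$ fixed shows that the other two attain the
second term. The first two families are among those of \citet{Song2026}. Even
there, the joint law fails for bounded $H_n$, and it fails for
$H_n\asymp\sqrt n$ when $k_n=o(n^{1/6})$.

\section{Verification in ordered and unordered families}
\label{sec:models}

In this section the constants may also depend on the model.

\begin{theorem}[Calibration of garblings]
\label{thm:models}
Let $U$ be small enough. In each case below, $\cE$ is regular and
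$\zeta(\cE,\cE')\leq C\tr(I-I')$, with $C$ independent of the garbling $\cE'$.
\begin{enumerate}
\item $\cE$ is the logistic location family, or an exponential family with
bounded sufficient statistic whose natural parameter is a $C^2$ function of
$\theta$ with invertible derivative. The garbling is arbitrary.
\item $\cE$ is $N(\theta,\Omega)$ in $\R^d$ with $\Omega\succ0$, and $\cE'$ adds
independent $N(0,\Omega')$ noise, for any $\Omega'\succeq0$.
\item $\cE$ is Poisson, or negative binomial of fixed shape, with mean
$\theta/x$, and $\cE'$ is any binomial thinning.
\end{enumerate}
The constants are uniform when the model parameters range over compact interior
sets. If the oracle is nondegenerate, all actions are such garblings of it, and
the targets have full rank, then Assumption~\ref{ass:cal} holds with $\alpha=1$.
\end{theorem}

\begin{proof}
In case 1, $\Gamma(Z)$ is bounded and $Z$ is a Lipschitz function of $s(Z)$,
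with values in $C^2(U)$. For an exponential family, this holds because the score
is an invertible affine function of the bounded statistic. For the logistic
family with $\theta_0=0$, it follows from
\[
 Z(\theta)=\{\cosh(\theta/2)-s\sinh(\theta/2)\}^{-2},\qquad s=\tanh(X/2).
\]
The two formulas in Lemma~\ref{lem:zeta}(3) then give the claim.

In cases 2 and 3, $Z(\theta)=\exp\{\beta(\theta)^\T X-\kappa(\theta)\}$ with
$\beta,\kappa$ smooth and $\beta(\theta_0)=0$. Choose $\tau>0$ with
$\E_0e^{14\tau|X|}<\infty$. Let $X_1,X_2$ be conditionally independent copies of
$X$ given the garbled outcome $Y$, and put $X^*=\max(|X_1|,|X_2|)$. For small
$U$ we have $\Gamma(Z_1)\leq Ce^{\tau|X_1|}$ and
$\|Z_1-Z_2\|\leq C|X_1-X_2|e^{\tau X^*}$. So $\cE$ is regular, and
\[
 \zeta(\cE,\cE')\leq C\,\E_0\bigl(|X_1-X_2|^2e^{7\tau X^*}\bigr).
\]

In case 2, each $X_j-Y$ is $N(0,\Omega')$, so
$\E_0|X_1-X_2|^4\leq C(\tr\Omega')^2$. The Cauchy--Schwarz inequality and the
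bound $\zeta\leq C$ give $\zeta\leq C\min(1,\tr\Omega')$. This is at most a
constant times $\tr\{\Omega^{-1}-(\Omega+\Omega')^{-1}\}$.

In case 3, let $t$ be the deletion probability. If $X_1>X_2$, then $X_1>Y$, and
this last event has probability at most $tX_1$ given $X_1$. By symmetry,
$\zeta\leq Ct\,\E_0(X^3e^{7\tau X})\leq Ct$. For shape $r$, with $r=\infty$ in
the Poisson case, $I^{-1}=x\theta_0+\theta_0^2/r$. Thinning replaces $x$ by
$x/(1-t)$, so $I-I'\geq x\theta_0I^2t$.

Finally, $\Delta_a\succeq0$ and full rank give $L_a\geq c\tr\Delta_a$.
\end{proof}

Case 1 includes binary attenuation. Hence \eqref{eq:intro} holds with $\alpha=1$
in all four families of \citet{Song2026}, and in the Poisson sensor and qubit
applications given there. In the equatorial qubit problem with $H=n^{1/6}$, the
remainder $O(n^{-1/3})$ of that paper's Theorem~5.5 improves to
$O(k^{-2}n^{-1/3})$. The restriction $k_n=o(n^{1/6})$ is therefore unnecessary.
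In higher dimensions the measurements no longer form a chain.

\begin{corollary}[Qudit measurement menus]
\label{cor:qudit}
Consider the state $\sum_{j=1}^m\theta_jq_jq_j^*$ on $\mathbb C^m$, $m\geq2$.
The context is the orthonormal basis $(q_j)$, and the spectrum $\theta$ lies
near an interior point of the simplex. An action is a measurement in an
orthonormal basis $(a_i)$. For a full-rank target,
$A_k\asymp k^{-2/\{m(m-1)\}}$ as $k\to\infty$. Moreover,
\[
 F_{n,k}(H)=A_k\{1+O(\eps^{1/2})\}
\]
uniformly over all large $k$ and $1\leq H\leq c\sqrt n$.
\end{corollary}

\begin{proof}
Outcome $i$ has probability $\sum_j\kappa_{ij}\theta_j$, where
$\kappa_{ij}=|a_i^*q_j|^2$ is doubly stochastic. Every action is thus a garbling
of the multinomial experiment $a=q$, and Theorems~\ref{thm:models}
and~\ref{thm:joint}(2) apply.

The outcome probabilities are bounded away from zero and the $m$ multinomial
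scores are distinct. So Lemma~\ref{lem:zeta}(3) gives
$L_a\asymp\sum_i\sum_{j\neq l}\kappa_{ij}\kappa_{il}$. This sum vanishes exactly
when the two bases agree up to phases and order. If they differ by $e^X$, with
$X$ skew-Hermitian and of zero diagonal, it equals $2|X|^2+O(|X|^3)$. Bases
modulo phases and order form a compact manifold of dimension $m(m-1)$. By
compactness and unitary invariance, $L_a$ is comparable to the squared distance
from $a$ to $q$ on this manifold. By \eqref{eq:tangent} and Taylor expansion,
$D(V,q)\geq\min_{a\in V}L_a$, and the two are comparable when the minimum is
small. Hence $A_k$ is comparable to the squared $k$-point covering radius.
\end{proof}

For $m\geq3$, rotating the basis in the $(1,2)$-plane and in the $(2,3)$-plane
gives rank-one information losses with different ranges. These two measurements
are incomparable, so a menu need not have a greatest element. In the next
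application not even the oracle dominates another action.

\begin{corollary}[Logistic item banks]
\label{cor:items}
Let $\cQ=\cA=[0,1]$, $\theta_0=0$ and $\psi(\theta)=\theta$. Let action $a$
produce a binary response with success probability $\sigma(\theta+q-a)$, where
$\sigma(x)=1/(1+e^{-x})$. No two distinct actions are Blackwell comparable,
$A_k=4\sinh^2\{1/(4k)\}$, and
\[
 F_{n,k}(H)=A_k\{1+O(H^{-2}+kH/\sqrt n)\}
\]
uniformly over all large $k$ and $H\geq1$ with $kH\leq c\sqrt n$.
\end{corollary}

\begin{proof}
A garbling would give $\sigma(\theta+x')=\beta_0+\beta_1\sigma(\theta+x)$ on
$U$, and hence on $\R$ by analyticity. Letting $\theta\to\pm\infty$ forces
$\beta_0=0$ and $\beta_1=1$, so $x=x'$.

We have $I_a^{-1}=4\cosh^2\{(q-a)/2\}$. This gives $A_k$, and shows that
$L_a\asymp(q-a)^2$. The likelihood process takes two values. Both values, and
their probabilities, are Lipschitz in $q-a$, and $\Gamma$ is bounded. By
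\eqref{eq:Psi} below, $\zeta(\cE_a,\cE_\star)\leq C|q-a|$. So
Theorem~\ref{thm:joint}(1) applies with $\alpha=1/2$.
\end{proof}

With a suitable radius, the law thus holds here for every diverging
$k_n=o(\sqrt n)$. Separate approximation of the two risks reaches only
$k_n=o(n^{1/6})$.

\begin{example}[A mixed oracle]
Let $\theta\in\R^2$, $\theta_0=0$, $\psi(\theta)=\theta$ and $q\in[0,1]^2$. The
action $(j,x)\in\{1,2\}\times[0,1]$ succeeds with probability
$\sigma(\theta_j+q_j-x)$. No single action identifies $\theta$. Write
$I_\xi=\frac14\operatorname{diag}(m_1,m_2)$. Then $\Phi_\star=16$, attained by
equal weights on $(1,q_1)$ and $(2,q_2)$, and
\[
 \Phi(I_\xi)-16\geq16(1-m_1-m_2)+16\sum_j(m_j-\tfrac12)^2 .
\]
Here $1-m_1-m_2=\int\tanh^2\{(q_j-x)/2\}\dd\xi$. This quantity also bounds the
difference between $m_j$ and the total weight $\xi^j$ of arm $j$. By
Lemma~\ref{lem:zeta}(1) and the preceding proof,
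\[
 \zeta(\cE_\xi,\cE_{\xi_\star})\leq C\int|q_j-x|\dd\xi+C|\xi^1-\tfrac12|
 \leq C\{\Phi(I_\xi)-16\}^{1/2}.
\]
Since $A_k\asymp k^{-2}$, Corollary~\ref{cor:alloc} gives
$F^\circ_{n,k_n}(n^{1/6})/A_{k_n}\to1$ for every diverging $k_n=o(n^{1/3})$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The joint law does not depend on a degradation semigroup, a sufficient statistic
or a local limit theorem. It follows from two facts about the finite-sample
problem. Exchanging one observation changes the Bayes risk by a quadratic form
in the posterior covariance, with an error proportional to the size of the
exchange. Under a least-favorable prior, that covariance is nearly constant. For
a scalar parameter these facts determine the order of the relative error over
the class defined by Assumption~\ref{ass:cal}.

The vector theory is less complete. We do not know whether the exponent $1/2$ in
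Theorem~\ref{thm:joint}(2) is optimal. It arises because an adaptive policy may
choose among tied actions according to the fluctuations of the posterior
covariance, which we control only in mean square. For targets of deficient rank,
calibration excludes actions that lose much information in nuisance directions
and little in the direction of the target. Finally, Corollary~\ref{cor:alloc}
restricts both sides to nonadaptive allocations. We have not resolved the excess
below the scale $\eps$ when the oracle both mixes and adapts.

\appendix

\section{The distance between experiments}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}]
Every likelihood process has as its mean the constant function $1$. We may
therefore subtract an affine function from $\Psi$ and assume $\Psi(1)=0$ and
$D\Psi(1)=0$. Polarization and the convexity of $\Gamma$ then give
\begin{equation}
 |\Psi(z)|\leq C\Gamma(z)^7,\qquad
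 |\Psi(z)-\Psi(z')|\leq C\max\{\Gamma(z),\Gamma(z')\}^6\|z-z'\| .
 \label{eq:Psi}
\end{equation}
The first bound shows that $\zeta\leq C$. The second, with the Cauchy--Schwarz
inequality, proves part 2. The test functions $\Psi(z)=\{v^\T s(z)\}^2/2$ with
$|v|=1$ give $|I-I'|\leq C\zeta$. The mixture inequality holds because the law
of $Z$ is linear in the mixing weights.

For part 3, let $Y$ be the garbled outcome. Its likelihood process is
$Z'=\E_0(Z\mid Y)$. Jensen's inequality gives
$\Gamma(Z')\leq\E_0\{\Gamma(Z)\mid Y\}$, so $\cE'$ is regular. Since $s$ is
linear, $I-I'=\E_0\Var_0\{s(Z)\mid Y\}$, which proves the statements about
information.

Let $Z_1,Z_2,Z_3$ be conditionally independent copies of $Z$ given $Y$. Expand
$\Psi(Z_1)$ about $Z'$. The linear term has mean zero, so
\begin{align*}
 \zeta(\cE,\cE')
 &\leq\tfrac12\E_0\bigl[\{\Gamma(Z_1)^5+\Gamma(Z')^5\}\|Z_1-Z'\|^2\bigr]\\
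 &\leq\tfrac12\E_0\bigl[\{\Gamma(Z_1)^5+\Gamma(Z_3)^5\}\|Z_1-Z_2\|^2\bigr],
\end{align*}
by Jensen's inequality again. In the term containing $\Gamma(Z_3)$, use
$\|Z_1-Z_2\|^2\leq2\|Z_1-Z_3\|^2+2\|Z_2-Z_3\|^2$ and exchangeability.
\end{proof}

\section{Least-favorable priors}

\begin{proof}[Proof of Lemma~\ref{lem:lfp}]
Put $\mathbf Z(h)=\prod_jZ_j(\theta_h)$. This is positive, continuous in $h$,
and bounded by the integrable variable $\prod_j\Gamma(Z_j)$. The Bayes risk
\[
 r(\pi)=\pi(|g|^2)-\E_0\{|\pi(g\mathbf Z)|^2/\pi(\mathbf Z)\}
\]
is weakly continuous by dominated convergence. It therefore has a maximizer
$\pi$.

Fix $h$, and let $\Lambda_t$ be the risk function of the Bayes rule for the
prior $(1-t)\pi+t\delta_h$. Then
\[
 r(\pi)\geq(1-t)\,\pi(\Lambda_t)+t\Lambda_t(h)\geq(1-t)\,r(\pi)+t\Lambda_t(h),
\]
so $\Lambda_t(h)\leq r(\pi)$ for $t>0$. As $t\to0$, the Bayes rules converge
pointwise and boundedly to the Bayes rule for $\pi$. Hence
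$\Lambda_0(h)\leq r(\pi)$ for every $h$. Since $\pi(\Lambda_0)=r(\pi)$, equality
holds $\pi$-almost everywhere, and $r(\pi)$ is the minimax risk.
\end{proof}

\end{document}
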